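\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textsc{Lower bounds for algebraic function approximation by deep neural networks with unrestricted weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep neural network with a locally quadratic activation function can approximate a polynomial to any accuracy with a fixed number of nodes. We ask what the next simplest functions cost, such as the square root and the reciprocal. For a class of activation functions containing the sigmoid, hyperbolic tangent, softplus, swish and ELU, we prove that a network with $n$ hidden nodes has error at least $\exp(-2^{Cn^4})$ on every algebraic function that is not a polynomial. Neither the depth nor the weights are restricted. For these five activation functions, the number of nodes needed for accuracy $\epsilon$ therefore lies between the orders $(\log\log(1/\epsilon))^{1/4}$ and $\log\log(1/\epsilon)$. For the square root we obtain these bounds for all eleven locally quadratic activation functions listed by Ohn and Kim, and the exact order $\log\log(1/\epsilon)$ for five of them.
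\end{abstract}

\section{Introduction}

Neural networks with a continuous non-polynomial activation function can approximate every continuous function on a compact set \cite{leshno}. The size needed for a given accuracy $\epsilon$ is usually estimated by assembling the network from a few building blocks. Ohn and Kim \cite{ohnkim} did this for the broad class of locally quadratic activation functions, and their blocks \cite[Lemma A.3]{ohnkim} are of two kinds. Squares, products and monomials are approximated by networks of fixed size with growing weights. The square root and the absolute value take a number of nodes of order $\log(1/\epsilon)$. For the common activation functions, the absolute value turned out to belong to the first kind \cite{zlz}. This leaves the square root, and suggests a general question: how many nodes does an algebraic function need if it is not a polynomial?

Lower bounds for individual functions are available when the operations are piecewise rational, because one can count pieces and degrees. A ReLU network needs at least order $\log(1/\epsilon)$ nodes for a strongly convex function \cite{liang}. Bshouty et al.\ \cite{bmst} proved a lower bound of order $\log\log(1/\epsilon)$ for computing the square root by arithmetic programs. Tang and Townsend \cite{tang} recently showed that rational networks approximate the usual smooth activation functions with size $O((\log\log(1/\epsilon))^3)$, and gave a lower bound of order $\log\log(1/\epsilon)$ for this task.

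A sigmoid network has no degree to count. Its weights cannot be assumed bounded either, since already the building blocks for polynomials use diverging weights; see also \cite{prv}. The known lower bounds for unrestricted weights count zeros, sign patterns or Betti numbers \cite{km,bianchini,yar21} by means of Khovanskii's theorem \cite{khov}. They apply to oscillating functions or to the worst member of a large class. These counts keep the same form when the square root is admitted as an additional activation function, so they cannot by themselves show that it is hard to approximate. Yarotsky \cite{yar23} found algebraic constraints on the values of networks of fixed size, but only when each path contains at most one transcendental node. We know of no explicit lower rate for an algebraic function and deep sigmoid networks with unrestricted weights.

In this paper we prove such a rate. It holds for every non-polynomial algebraic function and for a class containing most activation functions in use, and it matches Newton's method up to a power. For the square root, the order $\log(1/\epsilon)$ in \cite{ohnkim} can be lowered to $\log\log(1/\epsilon)$ for all the locally quadratic examples given there, and not below a power of $\log\log(1/\epsilon)$.

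Section \ref{sec:dnn} defines the networks and Section \ref{sec:act} the activation functions. Section \ref{sec:main} states the main results and outlines the proof. Section \ref{sec:app} applies them to division, normalization and the logarithm, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\subsection*{Notation}

We write $(x)_+:=\max\{x,0\}$, $\sg(x):=e^x/(1+e^x)$ and $\spl(x):=\log(1+e^x)$. The length of an interval $I$ is $|I|$, and the Euclidean norm of a vector $\xi$ is $|\xi|$. The oscillation of a function on a set is the diameter of its image. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the activation function and the target, but not on the network or the accuracy.

\section{Deep Neural Networks}
\label{sec:dnn}

As in \cite{ohnkim}, a network with activation function $\sigma$ is a function
\[
N_\sigma(\cdot|\theta):=\mathsf A_{L+1}\circ\sigma\circ\mathsf A_L\circ\cdots\circ\sigma\circ\mathsf A_1 ,
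\]
where the maps $\mathsf A_l:\R^{n_{l-1}}\to\R^{n_l}$ are affine, $n_{L+1}=1$, and $\sigma$ acts on each coordinate. The parameter $\theta$ collects the coefficients of these maps. The depth is $L\ge1$, the width is $\max_{1\le l\le L}n_l$, and the magnitude is the largest absolute value of a coefficient. The number of hidden nodes is $n(\theta):=n_1+\dots+n_L$. For a function $f$ on a compact set $\mathcal X$ we put
\[
n_\sigma(f,\epsilon):=\inf\Big\{n(\theta):\ \sup_{x\in\mathcal X}|N_\sigma(x|\theta)-f(x)|\le\epsilon\Big\}.
\]
Depth and magnitude are free in this infimum. A node with no nonzero outgoing weight can be deleted, so our lower bounds on $n_\sigma$ also bound the number of nonzero parameters.

\section{Classes of Activation Functions}
\label{sec:act}

The upper bounds concern the first class below, and the main lower bound concerns the second.

\subsection{Locally Quadratic Activation Functions}

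\begin{Definition}[\cite{ohnkim}]
A function $\sigma$ is locally quadratic if it is $C^3$ with bounded derivatives on an open interval containing a point at which $\sigma'$ and $\sigma''$ are both nonzero.
\end{Definition}

The eleven examples in \cite{ohnkim} fall into two groups. Here $a>0$ is fixed.
\begin{itemize}
\item \emph{The six transcendental examples} are the sigmoid $\sg(x)$, the hyperbolic tangent $2\sg(2x)-1$, softplus $\spl(x)$, soft clipping $(\spl(ax)-\spl(ax-a))/a$, swish $x\sg(x)$, and ELU, which is $a(e^x-1)$ for $x\le0$ and $x$ for $x>0$.
\item \emph{The five algebraic examples} are RePU, which we take to be $(x)_+^k$ with an integer $k\ge2$; the square nonlinearity, which is $x-x|x|/4$ on $[-2,2]$ and $\pm1$ beyond; softsign $x/(1+|x|)$; ISRU $x/\sqrt{1+ax^2}$; and ISRLU, which is ISRU for $x\le0$ and $x$ for $x>0$.
\end{itemize}

\subsection{Activation Functions of Logistic Type}

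\begin{Definition}
A function $\sigma$ is of logistic type if $\R$ is a finite union of intervals, on each of which $\sigma$ is given by a finite expression built from $x$ and real constants by sums, products and the functions $\exp$, $\sg$ and $\spl$.
\end{Definition}

This class contains the six transcendental examples and all piecewise polynomials with finitely many pieces, among them ReLU. It also contains the Gaussian and the usual $\tanh$ approximation of GELU.

\section{Approximation of Algebraic Functions by Deep Neural Networks}
\label{sec:main}

\subsection{Algebraic Functions}

Let $I$ be a compact interval of positive length. We call $f$ \emph{algebraic on $I$} if it is real analytic on a neighborhood of $I$ and $\Phi(x,f(x))=0$ on $I$ for some nonzero real polynomial $\Phi(X,Y)$. We may take $\Phi$ irreducible. Examples are $1/x$ and $\sqrt x$ on $[1,2]$, and $1/(1+x^2)$ on any interval.

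\subsection{Approximation of Algebraic Functions}

Our main result is the following.

\begin{Theorem}
\label{thm:main}
Let $\sigma$ be of logistic type, and let $f$ be algebraic on $I$ and not a polynomial. There is a constant $C$ such that every network with $n$ hidden nodes satisfies
\[
\int_I|N_\sigma(x|\theta)-f(x)|\,dx\ \ge\ \exp\big(-2^{Cn^4}\big).
\]
Consequently $n_\sigma(f,\epsilon)\ge c\,(\log\log(1/\epsilon))^{1/4}$ for $0<\epsilon\le1/20$. The same holds if each node takes its activation function from a fixed finite set of functions of logistic type.
\end{Theorem}

The double exponential is necessary. This follows from Newton's method and the product networks of \cite{ohnkim}, and we record it for comparison.

\begin{Proposition}
\label{prop:upper}
Let $\sigma$ be locally quadratic and let $f$ be algebraic on $I$. For $0<\epsilon\le1/20$, some network of depth at most $C\log\log(1/\epsilon)$, width at most $C$ and magnitude at most $\epsilon^{-C}$ approximates $f$ uniformly on $I$ within $\epsilon$.
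\end{Proposition}

For each of the six transcendental examples, an algebraic function thus costs $O(1)$ nodes if it is a polynomial and $(\log\log(1/\epsilon))^{\Theta(1)}$ nodes if it is not. For the square root we can also treat the remaining examples, on the interval $[0,2]$ used in \cite{ohnkim}.

\begin{Theorem}
\label{thm:sqrt}
Let $f(x)=\sqrt x$ on $[0,2]$ and $0<\epsilon\le1/20$. For each of the eleven examples,
\[
c\,(\log\log(1/\epsilon))^{\kappa}\le n_\sigma(f,\epsilon)\le C\log\log(1/\epsilon),
\]
where $\kappa=1/4$ for the transcendental examples and $\kappa=1$ for the algebraic ones. The upper bound is attained with width at most $C$ and magnitude at most $\epsilon^{-C}$. The lower bound already holds on $[1,2]$.
\end{Theorem}

We outline the proof of Theorem \ref{thm:main} for the square root. It has three stages.

The first stage deals with large weights. A node whose input $u(x)$ varies rapidly is saturated at most points. It cannot be replaced by a constant, because a later weight may amplify its exponentially small remainder. We determine which integer combinations of the inputs vary slowly, keep these, and treat the remaining exponentials as independent complex variables. The error stays small for all nearby values of these variables, so we may fix them. The result is a formula $F$ of about the same size whose exponents vary slowly and for which $F^2-x$ is still small near some point.

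The second stage shows that the error of such slowly varying formulas cannot tend to zero. By Khovanskii's theorem they take each complex value a bounded number of times. It follows that a limit of them continues analytically along the whole real line, which $\sqrt x$ does not.

The third stage makes this quantitative. Slow variation and small error can both be read from $2^{O(n^2)}$ derivatives at one point, and these derivatives are integer polynomials in $O(n^2)$ real parameters. The infimum of the error is then a nonzero algebraic number of controlled height, so it cannot be too small.

Several tools are borrowed. The passage from the number of preimages to growth inequalities follows the theory of multivalent functions, as in \cite{ry}. Reducing a Laurent series to its dominant monomial is familiar from tropical geometry and from the complex cells of Binyamini and Novikov \cite{bn}. The third stage is a standard use of effective quantifier elimination \cite{bpr}. The main new ingredient is the first stage, which allows the weights to be arbitrary. For the three piecewise rational examples, Theorem \ref{thm:sqrt} is close to the known degree bounds \cite{bmst,tang}. ISRU and ISRLU compute square roots of their own and need an additional argument.

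\section{Application to Division, Normalization and the Logarithm}
\label{sec:app}

Many architectures contain operations other than affine maps and activation functions. The next theorem bounds the cost of replacing some of them by ordinary nodes. It also bounds the cost of replacing a bounded algebraic activation function by a transcendental one.

\begin{Theorem}
\label{thm:app}
Let $\sigma$ be of logistic type. Then $n_\sigma(f,\epsilon)\ge c\,(\log\log(1/\epsilon))^{1/4}$ for $0<\epsilon\le1/20$ and each of the following functions $f$:
\begin{enumerate}[label=(\alph*)]
\item the quotient $x_1/x_2$ on $[1,2]^2$;
\item the norm $|x|$ and the normalized coordinate $x_1/|x|$ on $[1,2]^d$, $d\ge2$;
\item softsign, ISRU and ISRLU on $[-1,1]$;
\item the logarithm on $[1,2]$.
\end{enumerate}
\end{Theorem}

In contrast, a ReLU node can be replaced, to any accuracy, by a bounded number of nodes with any of the common activation functions \cite{zlz}.

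\section{Conclusions}
\label{sec:con}

We have shown that, for the usual transcendental activation functions, every non-polynomial algebraic function requires $(\log\log(1/\epsilon))^{\Theta(1)}$ nodes, and that neither depth nor large weights reduce this cost further.

We have not determined the exponent, which lies between $1/4$ and $1$. The term $n^4$ in Theorem \ref{thm:main} is the product of the exponent $n^2$ in Khovanskii's bound and the number $n^2$ of parameters. Whether a sigmoid network can beat Newton's method by more than a constant factor remains open.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Circuits}

A \emph{circuit} with $n$ gates is a sequence of functions $y_0(x)=x$ and $y_j=\psi_j(u_j)$, $1\le j\le n$. Here $u_j$ is an affine combination of $y_0,\dots,y_{j-1}$, and $\psi_j$ is the square, $\exp$, $\sg$ or $\spl$. We write $E$ for the set of indices of the gates that are not squares. An \emph{output} is any affine combination of $y_0,\dots,y_n$. In particular each $u_j$ is an output. Products are obtained from squares by polarization.

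Coefficients are real unless the circuit is called complex. For complex arguments, $\spl(u)$ is the principal logarithm of $1+e^u$, so $\exp$, $\sg$ and $\spl$ all have period $2\pi\ii$. A complex circuit is \emph{regular} on a domain $\Omega\subset\mathbb C$ if, on $\Omega$,
\begin{itemize}
\item $\im u_j$ stays in an open interval of length $\pi$ for each $j\in E$, and
\item $\re(1+e^{u_j})>0$ for each $\sg$ or $\spl$ gate.
\end{itemize}
Its outputs are then holomorphic on $\Omega$. A real circuit is regular on a thin neighborhood of any compact real interval.

We use the following case of Khovanskii's theorem \cite[Chapter 1]{khov}. Consider $N$ equations in $N$ real unknowns, each polynomial of degree at most $3$ in the unknowns, their exponentials, and the sines and cosines of some of them. Then at most $2^{CN^2}$ nondegenerate solutions have the arguments of the sines and cosines in prescribed open intervals of length $\pi$. The constant $C$ is absolute.

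\begin{Lemma}
\label{lem:val}
Let $p=2^{C_0n^2}$, where $C_0$ is a sufficiently large absolute integer. Let $g$ be an output of a complex circuit with at most $n$ gates that is regular on $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is not constant, it takes each value at most $p$ times in $\Omega$, counted with multiplicity.
\item Let $\Omega$ be a disc of radius $r$, let $\Omega'$ be the closed concentric disc of radius $r/2$, and let $J\subset\Omega'$ be a segment. Then $\sup_{\Omega'}|g|\le(2r/|J|)^p\sup_J|g|$.
\item A sequence of such outputs on a common $\Omega$, whose derivatives of orders $0,\dots,p$ at one point are bounded, is locally bounded on $\Omega$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Proof of (a). Write $g(x)=a$ as a system in the unknowns $x,u_j,y_j$. It consists of affine equations and, for each gate, one of
\[
y_j=u_j^2,\qquad y_j=e^{u_j},\qquad y_j(1+e^{u_j})=e^{u_j},\qquad e^{y_j}=1+e^{u_j}.
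\]
In the last case $|\im y_j|<\pi/2$. The equations determining $u_j,y_j$ from $x$ are triangular with nonzero diagonal derivatives, so simple zeros of $g-a$ give nondegenerate solutions. Taking real and imaginary parts, Khovanskii's theorem bounds their number by some $p_0=2^{O(n^2)}$. Multiple zeros split into simple ones when $a$ is perturbed.

Proof of (b). We may assume that $\Omega$ is the unit disc and $g$ is not constant. Suppose $g$ has no zero in the disc of radius $\rho$ about $z$. The image of this disc under $\log g$ contains no disc of radius greater than $\pi p_0$, since otherwise $g$ would take some value $p_0+1$ times. The Bloch--Landau theorem therefore gives $|g'(z)/g(z)|\le Cp_0/\rho$.

Choose circles about $0$ with radii in $(1/4,1/2)$ and $(3/4,7/8)$, and a radial segment joining them, all at distance at least $c/p_0$ from the zeros of $g$. Integrating $g'/g$ along them and using the maximum principle, we get
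\begin{equation}
\label{eq:double}
\sup_{|z|\le3/4}|g|\le e^{Cp_0^2}\sup_{\Omega'}|g|.
\end{equation}
In the disc $|z|<3/4$, the Green potential of the uniform probability measure on $J$ is at most $C\log(2/|J|)$ everywhere and at least $c$ on $\Omega'$. Hence $J$ has harmonic measure at least $h:=c/\log(2/|J|)$ at the points of $\Omega'$. The two-constants theorem and \eqref{eq:double} give $\sup_{\Omega'}|g|\le e^{Cp_0^2/h}\sup_J|g|$. This is (b) for large $C_0$.

Proof of (c). Normalize so that the point is $0$ and $\Omega$ contains the unit disc. Suppose $M_\nu:=\sup_{|z|\le1/2}|g_\nu|\to\infty$ along a subsequence. By \eqref{eq:double}, a further subsequence of $g_\nu/M_\nu$ converges on $|z|<3/4$ to a nonzero function with a zero of order greater than $p$. By Hurwitz's theorem this contradicts (a). So the sequence is bounded near $0$, and (b) propagates this along chains of discs.
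\end{proof}

In what follows we enlarge $C_0$ when needed.

\subsection{Removing Rapidly Varying Exponents}

Fix bounds on the degrees of $\Phi(X,Y)$ in $X$ and in $Y$. If $F$ is an output of a circuit with $m$ gates, then $\Phi(x,F)$ is an output after a fixed number $m_0$ of square gates is appended. From now on $n:=m+m_0$ and $p:=2^{C_0n^2}$.

We call $(F,x_0,\Phi)$ an \emph{$(A,\delta)$-solution} if $F$ is an output of a circuit with $m$ gates, $x_0\in\R$, and
\begin{equation}
\label{eq:sol}
|u_j^{(k)}(x_0)|\le A\quad(j\in E,\ 1\le k\le p),\qquad
\Big|\frac{d^k}{dx^k}\Phi(x,F(x))\Big|_{x=x_0}\le\delta\quad(0\le k\le p).
\end{equation}

\begin{Lemma}
\label{lem:freeze}
Let $F$ be an output of a circuit with $m$ gates, and let $\epsilon>0$. Suppose $|\Phi(x,F(x))|\le\epsilon$ on an interval of length $\ell\in(0,1]$. Then there is an $(A,A\epsilon)$-solution $(\widetilde F,x_0,\Phi)$, where $x_0$ lies in that interval and $A:=\lceil(e^{p^2}/\ell)^p\rceil$.
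\end{Lemma}

\begin{proof}
We use the parameters
\[
H:=p^2,\quad Z:=(3H^{n+1})^n,\quad Q:=100pZ^2,\quad\lambda:=Q^{-n-2},\quad K:=p\log(8^{n+3}/\lambda).
\]
Since $n^2\le\log_2p$, we have $\log Z=O(\log^2p)$, $\log(1/\lambda)=O(\log^3p)$ and $p\le K=O(p\log^3p)$, with absolute constants. The inequalities between these parameters used below hold once $C_0$ is large.

By Lemma \ref{lem:val}(a), there is a closed subinterval $I$ of length $\ell/(np+1)$ on which no $u_j$ changes sign. In this proof $I$ denotes this interval, which Step 1 shrinks further. Using $\sg(u)=1-\sg(-u)$ and $\spl(u)=u+\spl(-u)$, we rewrite the circuit so that $u_j\le0$ on $I$ for all $\sg$ and $\spl$ gates. We then append the square gates that compute $G:=\Phi(x,F)$.

\medskip
\emph{Step 1: the slow integer combinations.} Put $u:=(u_j)_{j\in E}$. For a subgroup $\Gamma\subset\Z^E$, let $W:=\Gamma^\perp\subset\R^E$, let $\mathsf P$ be the orthogonal projection onto $W$, and let $\cL:=\mathsf P\Z^E$. This is the lattice in $W$ dual to $W\cap\Z^E$. If $\beta\in\Z^E$ and $\mathsf P\beta\ne0$, then
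\begin{equation}
\label{eq:covol}
|\mathsf P\beta|\operatorname{covol}(\Gamma)=\operatorname{covol}(\Gamma+\Z\beta)\ge1,
\end{equation}
where the covolume of a lattice is taken in its linear span.

Start with $\Gamma=\{0\}$ and repeat the following as long as possible. Suppose there are a nonzero $\xi=\mathsf P\beta\in\cL$ with $|\xi|\le H$ and a subinterval of length $\lambda|I|$ on which $\xi\cdot u$ has oscillation at most $5K$. By Lemma \ref{lem:val}(a), its total variation there is at most $5Kp$. So on some interval of length $e^{-4K}|I|$ its oscillation is at most $e^{-3K}$. Replace $I$ by that interval and $\Gamma$ by $\Gamma+\Z\beta$.

The rank of $\Gamma$ increases each time, so there are at most $n$ rounds. At the end $|I|\ge\ell e^{-5nK}$ and $\operatorname{covol}(\Gamma)\le H^n$. By \eqref{eq:covol}, nonzero elements of $\cL$ have length at least $H^{-n}$. Hence
\begin{equation}
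\label{eq:count}
\#\{\xi\in\cL:|\xi|\le t\}\le(3tH^n)^n\qquad(t\ge1).
\end{equation}
The vectors $\xi$ selected in the rounds form an orthogonal basis of $W^\perp$ and also have length at least $H^{-n}$. So $u-\mathsf Pu$ has oscillation at most $nH^ne^{-3K}$ on $I$.

We next replace $\mathsf P$ by a projection that respects the order of the gates. Let $E_0$ consist of those $j\in E$ for which the $j$-th coordinate function on $W$ is not a linear combination of the earlier ones. For $z\in\R^E$, let $\mathsf Tz$ be the unique element of $W$ that agrees with $z$ on $E_0$. Then $\mathsf T$ is a lower triangular projection onto $W$. By Cramer's rule, its entries are $0$ or, up to sign, quotients of maximal minors of a basis matrix of $\Gamma$. These minors are integers, and by the Cauchy--Binet formula they have absolute value at most $H^n$. Thus $\|\mathsf T\|\le nH^n$.

Write $u=w+v$ with $w:=\mathsf Tu$. Each $v_j$ is an affine combination of $y_0,\dots,y_{j-1}$. Since $v=(1-\mathsf T)(u-\mathsf Pu)$, and since no further round is possible, the following hold.
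\begin{enumerate}
\item[(S)] The oscillation of $v$ on $I$ is at most $e^{-2K}/32$.
\item[(F)] For each nonzero $\xi\in\cL$ with $|\xi|\le H$, the oscillation of $\xi\cdot w$ exceeds $4K$ on every subinterval of $I$ of length $\lambda|I|$.
\end{enumerate}

\medskip
\emph{Step 2: independent variables.} We replace the curve $w(x)$ by a free variable $\omega\in W+\ii W$. Define $Y_0(x,\omega):=x$ and
\[
Y_j:=U_j^2\quad(j\notin E),\qquad Y_j:=\psi_j(\omega_j+V_j)\quad(j\in E),
\]
where $U_j$ and $V_j$ are obtained from $u_j$ and $v_j$ by substituting the $Y$'s for the $y$'s. Then $Y_j(t,w(t))=y_j(t)$ for $t\in I$, and $Y_j$ is periodic in $\omega$ under $2\pi\ii(W\cap\Z^E)$.

Let $x_0$ be the midpoint of $I$. We shall choose closed intervals $I\supset I_0\supset\dots\supset I_{n+1}$ with $|I_k|=Q^{-k-1}|I|$. The choices rely on the following observation.
\begin{enumerate}
\item[(R)] If at most $Q/10$ intervals shorter than $\lambda|I|$ are removed from $I$, or from $I_k$ with $k\le n$, the remainder contains a closed interval $Q$ times shorter than the original.
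\end{enumerate}
Consider an $\sg$ or $\spl$ gate whose coordinate $\omega_j$ does not vanish identically on $W$. Apply (F) to the projection of the $j$-th unit vector. Together with (S) and Lemma \ref{lem:val}(a), this shows that $\{t\in I:-1\le u_j(t)\le0\}$ consists of at most $p+1$ intervals shorter than $\lambda|I|$. By (R) we choose $I_0$ so that $u_j<-1$ on $I_0$ for all these gates.

Put
\[
\cD_k:=\big\{(x,\omega)\in\mathbb C\times(W+\ii W):\ |x-x_0|<8^{n+2-k}|I|,\ \operatorname{dist}(\re\omega,w(I_k))<8^{-k}\big\}.
\]
We maintain the following property, which is trivial for $k=0$.
\begin{enumerate}
\item[(H$_k$)] On $\cD_k$ the functions $Y_0,\dots,Y_k$ are holomorphic. For $j\in E$ with $j\le k$ we have $|V_j-v_j(x_0)|\le1/8$ there, and also $\re(1+e^{\omega_j+V_j})>0$ if $\psi_j$ is $\sg$ or $\spl$.
\end{enumerate}

\medskip
\emph{Step 3: smallness extends from the curve.} We prove the following claim.
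\begin{quote}
Assume (H$_k$) with $k\le n$. Let $U$ be an affine combination of $Y_0,\dots,Y_k$ with $|U(t,w(t))|\le\delta$ on $I_k$, where $\delta>0$. Then $I_{k+1}$ can be chosen so that $|U|\le4e^{2K}\delta$ on $\cD_{k+1}$.
\end{quote}
Let $r:=8^{n+2-k}|I|$ and $R:=8^{-k}$. For $t\in I_k$ put
\[
M(t):=\sup\{|U(x,\omega)|:\ |x-x_0|\le r/8,\ |\re\omega-w(t)|\le R/8\}.
\]
This is finite by periodicity. We must show that $M\le4e^{2K}\delta$ on $I_{k+1}$.

Fix $x$ with $|x-x_0|\le r/8$, a vector $\phi\in W$ and a unit vector $b\in W$. By (H$_k$), the function $\zeta\mapsto U(x,w(t)+\ii\phi+\zeta b)$ is an output of a regular complex circuit on $|\zeta|<R$. Apply Lemma \ref{lem:val}(b) to it with the segment $\ii[-R/2,R/2]$. This bounds $M(t)$ by $2^p$ times the corresponding supremum over $\re\omega=w(t)$. Now apply the same lemma in the variable $x$. For every interval $J\subset I$ with $|J|\ge\lambda|I|$ we obtain
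\begin{equation}
\label{eq:remez}
M(t)\le e^K\sup\{|U(x,w(t)+\ii\phi)|:\ x\in J,\ \phi\in W\}.
\end{equation}

In $\omega$, the domain $\cD_k$ is a tube over a connected base. So $U$ has a Laurent expansion
\[
U(x,\omega)=\sum_{\xi\in\cL}a_\xi(x)e^{\xi\cdot\omega}
\]
with holomorphic coefficients. Put $\mu_\xi(t):=e^{\xi\cdot w(t)}\sup_{|x-x_0|\le r/8}|a_\xi(x)|$. Cauchy's estimate gives $\mu_\xi(t)\le e^{-R|\xi|/8}M(t)$. Since $R\ge8^{-n}$, the bound \eqref{eq:count} yields
\begin{equation}
\label{eq:tail}
\sum_{|\xi|>H/2}\mu_\xi(t)\le\exp(-p^{3/2})M(t)\le\tfrac18e^{-K}M(t).
\end{equation}
Let $\Xi$ be the set of $\xi\in\cL$ with $|\xi|\le H/2$ and $a_\xi\not\equiv0$. It has at most $Z$ elements. If it is empty, then $M=0$ by \eqref{eq:remez} and \eqref{eq:tail}, and we are done.

Otherwise remove from $I_k$ the points $t$ at which
\begin{itemize}
\item $|\log(\mu_\xi(t)/\mu_{\xi'}(t))|\le2K$ for two distinct $\xi,\xi'\in\Xi$, or
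\item $\mu_\xi(t)=3e^K\delta$ for a nonzero $\xi\in\Xi$.
\end{itemize}
The logarithm here is $(\xi-\xi')\cdot w(t)$ plus a constant. By (F) and Lemma \ref{lem:val}(a), we have removed at most $3pZ^2$ points or intervals shorter than $\lambda|I|$. Choose $I_{k+1}$ in the remainder by (R). On $I_{k+1}$, one fixed $\mu_\eta$ with $\eta\in\Xi$ exceeds all other $\mu_\xi$, $\xi\in\Xi$, by the factor $e^{2K}$. Since $8Z\le e^K$, this and \eqref{eq:tail} give
\begin{equation}
\label{eq:dom}
\sum_{\xi\ne\eta}\mu_\xi(t)\le\tfrac14e^{-K}M(t)\qquad(t\in I_{k+1}).
\end{equation}
Let $t^*$ maximize $|a_\eta|$ on $I_{k+1}$. By \eqref{eq:remez} with $J=I_{k+1}$ and by \eqref{eq:dom},
\begin{equation}
\label{eq:comp}
\tfrac34e^{-K}M(t)\le|a_\eta(t^*)|e^{\eta\cdot w(t)}\le\mu_\eta(t)\le M(t)\qquad(t\in I_{k+1}).
\end{equation}
At $t=t^*$, \eqref{eq:dom} and \eqref{eq:comp} give $\delta\ge|U(t^*,w(t^*))|\ge\frac12e^{-K}M(t^*)$. Hence $\mu_\eta(t^*)\le2e^K\delta$. On $I_{k+1}$ the continuous function $\mu_\eta$ is constant or omits the value $3e^K\delta$, so it stays below that value. Now \eqref{eq:comp} proves the claim.

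\medskip
\emph{Step 4: induction and conclusion.} Assume (H$_k$) with $k<n$, and let $j:=k+1$. If gate $j$ is a square, any choice of $I_j$ gives (H$_j$). Otherwise apply the claim to $V_j-v_j(x_0)$. By (S) we get $|V_j-v_j(x_0)|\le1/8$ on $\cD_j$.

For an $\sg$ or $\spl$ gate there are two cases. If $\omega_j$ vanishes identically, then $\re e^{V_j}>0$. If not, each point of $\cD_j$ has some $t\in I_j$ with $\re(\omega_j+V_j)\le u_j(t)+1/2<0$. In both cases $\re(1+e^{\omega_j+V_j})>0$, and (H$_j$) follows.

Finally apply the claim with $k=n$ to the output $G$. Fix any $t_1\in I_{n+1}$ and set $\omega:=w(t_1)$. The functions $x\mapsto Y_j(x,w(t_1))$ form a real circuit. Let $\widetilde F$ be its output corresponding to $F$. The appended square gates are unchanged, so they compute $\Phi(x,\widetilde F)$. On the complex disc $|x-x_0|\le|I|$ we have $|\Phi(x,\widetilde F)|\le4e^{2K}\epsilon$, and the input of each gate in $E$ is within $1/8$ of a constant. Cauchy's inequalities give \eqref{eq:sol} with $\delta=A\epsilon$, because $4e^{2K}p!\,|I|^{-p}\le A$.
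\end{proof}

\subsection{The Smallest Error of a Slowly Varying Circuit}

Let $\cB$ be a set of polynomials $\Phi(X,Y)$ defined by restricting each coefficient to a compact interval with rational endpoints, possibly a single point. We require all members of $\cB$ to have the same positive degree in $Y$. Fix $\cB$ and a positive integer $T$. Let $\delta_*(m,A)$ be the infimum of those $\delta\ge0$ for which there is an $(A,\delta)$-solution with $|x_0|\le T$ and $\Phi\in\cB$.

\begin{Lemma}
\label{lem:zero}
If $\delta_*(m,A)=0$, then there are $\Phi_*\in\cB$ and a real analytic function $F_*$ on all of $\R$ with $\Phi_*(x,F_*(x))\equiv0$. Moreover, $F_*$ is a locally uniform limit on $\R$ of outputs of circuits with $m$ gates.
\end{Lemma}

\begin{proof}
Take $(A,\delta_\nu)$-solutions $(F_\nu,x_\nu,\Phi_\nu)$ with $0<\delta_\nu\to0$. We may assume that $x_\nu\to x_*$, that $\Phi_\nu\to\Phi_*$, and that the gate types do not depend on $\nu$. Regard the $\nu$-th circuit as a function of $h=x-x_\nu$.

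We show by induction over the gates that all these circuits are regular on one connected neighborhood $\Omega$ of $\R$. Suppose this holds for the gates before some $j\in E$. By \eqref{eq:sol} and Lemma \ref{lem:val}(c), the functions $u_{j,\nu}(x_\nu+h)-u_{j,\nu}(x_\nu)$ are locally bounded on $\Omega$, hence locally equicontinuous. They are real on $\R$. So $|\im u_{j,\nu}|<1$ on a smaller connected neighborhood of $\R$ that does not depend on $\nu$. There $\re e^{u_{j,\nu}}>0$, which completes the induction.

Lemma \ref{lem:val}(c), applied to $\Phi_\nu(x_\nu+h,F_\nu)/\delta_\nu$, now shows that $\Phi_\nu(x_\nu+h,F_\nu)\to0$ locally uniformly on $\Omega$. Therefore $F_\nu$ is locally bounded away from the finitely many zeros of the leading coefficient of $\Phi_*$ in $Y$. By the maximum principle it is locally bounded on all of $\Omega$. Montel's theorem gives $F_*$.
\end{proof}

We use quantifier elimination in the following form \cite[Theorem 14.16]{bpr}. Suppose a subset of $\R$ is defined by an existential formula with $N$ quantified variables and integer polynomials of degree at most $D\ge2$ and coefficient bit size at most $\tau$. Then it has a quantifier-free definition by integer polynomials of coefficient bit size at most $\tau D^{O(N)}$.

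\begin{Lemma}
\label{lem:gap}
Let $A$ be a positive integer with $\log A\le2^{C_1n^2}$. Then $\delta_*(m,A)=0$ or $\delta_*(m,A)\ge\exp(-2^{Cn^4})$, where $C$ depends only on $C_1$, $\cB$ and $T$.
\end{Lemma}

\begin{proof}
We center the circuit at $x_0$. Put $z_0:=x-x_0$ and
\[
l_j:=\sum_{i<j}a_{ji}z_i,\qquad q_j:=\frac{s_je^{l_j}}{1-s_j+s_je^{l_j}},
\]
with parameters $a_{ji}\in\R$ and $s_j\in(0,1)$. According to the type of gate $j$, let $z_j$ be
\[
l_j^2,\qquad e^{l_j}-1,\qquad q_j-s_j\qquad\text{or}\qquad\log(1-s_j+s_je^{l_j}).
\]
Every circuit has this form, with $l_j=u_j-u_j(x_0)$ and $s_j=\sg(u_j(x_0))$, in the sense that its outputs are the affine combinations of the $z_j$. Conversely, every choice of the parameters comes from a circuit with the same gate types and $u_j'=l_j'$.

We have $z_0'=1$ and $q_j'=q_j(1-q_j)l_j'$. In the four cases, $z_j'$ equals $2l_jl_j'$, $(1+z_j)l_j'$, $q_j'$ and $q_jl_j'$. By induction on $j$, these derivatives are integer polynomials in the $z$'s, $q$'s and $a$'s, of degree $O(n)$ and with absolute coefficient sum $n^{O(n)}$. At $x_0$ we have $z_j=0$ and $q_j=s_j$.

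Differentiating up to $p$ times, we see that the derivatives in \eqref{eq:sol} are integer polynomials of degree and bit size $2^{O(n^2)}$. Their $N=O(n^2)$ variables are $x_0$, the $a_{ji}$, the $s_j$, and the coefficients of $F$ and $\Phi$. Taking a disjunction over the gate types, the set of admissible $\delta$ is defined by an existential formula with $D,\tau\le2^{O(n^2)}$. Its endpoint $\delta_*(m,A)$ is therefore a root of a nonzero integer polynomial of bit size $2^{O(n^4)}$. Cauchy's lower bound for nonzero roots finishes the proof.
\end{proof}

\subsection{Completion of the Proof}

\begin{Lemma}
\label{lem:limit}
Let $F_*$ be real analytic on $\R$ and algebraic. If it is a locally uniform limit of outputs of circuits with a bounded number of gates, then it is a polynomial.
\end{Lemma}

\begin{proof}
Let $r=a/b$, in lowest terms with $b\ge1$, be a rational number that is not a nonnegative integer. We first show that $x^r$ is not a uniform limit on $[1,2]$ of outputs of circuits with $m$ gates. Take $\Phi:=Y^b-X^a$ if $a>0$ and $\Phi:=X^{-a}Y^b-1$ if $a<0$, with $\cB:=\{\Phi\}$ and $T:=2$. If $x^r$ were such a limit, Lemma \ref{lem:freeze} would give $\delta_*(m,A)=0$ for some $A$. By Lemma \ref{lem:zero}, the equation $\Phi(x,y)=0$ would have a solution analytic at $0$. Comparing orders of vanishing shows that it has none.

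Now suppose $F_*$ is not a polynomial. Its Puiseux expansion at $+\infty$ gives $F_*(x)=g(x)+\gamma x^r(1+o(1))$, where $g$ is a polynomial, $\gamma\ne0$, and $r$ is as above. Then
\[
\frac{F_*(Mx)-g(Mx)}{\gamma M^r}\longrightarrow x^r\qquad(M\to\infty)
\]
uniformly on $[1,2]$. Each function on the left is a uniform limit of outputs of circuits whose number of gates is bounded independently of $M$. This contradicts the first part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Phi$ be the irreducible polynomial of $f$, and choose $T$ with $I\subset[-T,T]$. As $f$ is not a polynomial, $\Phi$ has no factor $Y-g(X)$ with $g$ a polynomial.

The same holds for all sufficiently close polynomials with the same degree bounds. Otherwise, normalizing the factors and passing to the limit gives $\Phi=(\gamma Y-g(X))\Psi$ with $\deg_Y\Psi<\deg_Y\Phi$. This forces $\gamma\ne0$, a contradiction. Choose $\cB\ni\Phi$ inside such a neighborhood. By Lemmas \ref{lem:zero} and \ref{lem:limit},
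\begin{equation}
\label{eq:pos}
\delta_*(m,A)>0\qquad\text{for all }m\text{ and }A.
\end{equation}

Consider a network with $k$ hidden nodes whose $L_1$ error is at most $\epsilon\in(0,1]$. Then $|\Phi(x,N_\sigma(x|\theta))|\le C\epsilon$ on a set of measure at least $|I|/2$. Selecting one piece of the activation function at each node gives one of at most $C^k$ circuits, each with $m=O(k)$ gates. This also holds when the activation functions come from a fixed finite set. At every $x$, the network agrees with the output of one of these circuits.

So for one such output $F$, the set $\{x\in I:|\Phi(x,F(x))|\le C\epsilon\}$ has measure at least $C^{-k}|I|/2$. By Lemma \ref{lem:val}(a) it has at most $2p+1$ components, and hence contains an interval of length $2^{-Cn^2}$. Lemma \ref{lem:freeze} gives $\delta_*(m,A)\le CA\epsilon$ with $\log A\le2^{Cn^2}$. By \eqref{eq:pos} and Lemma \ref{lem:gap}, $\epsilon\ge\exp(-2^{Cn^4})$. Since $n=O(k)$, the theorem follows.
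\end{proof}

\section{Proof of Proposition \ref{prop:upper}}
\label{sec:upper}

\begin{proof}
Let $\Phi$ be the irreducible polynomial of $f$. We first reduce to the case where $\Phi_Y(x,f(x))$ has no zero on $I$. Let its zeros be $x_j$, with orders $e_j$, and put $\Delta:=\prod_j(x-x_j)^{e_j+1}$. Hermite interpolation gives $f=g+\Delta f_1$, with $g$ a polynomial and $f_1$ analytic. Expanding $\Phi$ in its second variable about $f$ shows that
\[
\Phi(x,g+\Delta Y)\Big/\prod_j(x-x_j)^{2e_j+1}
\]
is a polynomial that vanishes at $Y=f_1(x)$ and has nonzero $Y$-derivative there for all $x\in I$. It suffices to approximate $f_1$.

In the reduced case, use Newton's iteration without division:
\[
y^+:=y-z\,\Phi(x,y),\qquad z^+:=z\big(2-z\,\Phi_Y(x,y^+)\big).
\]
Put $\eta:=\max\{|y-f(x)|,\ |1-z\Phi_Y(x,y)|\}$. Taylor's formula and the identity
\[
1-z^+\Phi_Y(x,y^+)=\big(1-z\Phi_Y(x,y^+)\big)^2
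\]
give $\eta^+\le C\eta^2$ for small $\eta$, uniformly on $I$. Start from fixed polynomials close enough to $f$ and $1/\Phi_Y(x,f)$. Then $O(\log\log(1/\epsilon))$ steps give error $\epsilon/2$, with a bounded number of stored values.

It remains to implement the identity and the square, which we do as in \cite{ohnkim}. Let $t$ be the point in the definition of a locally quadratic function. The expressions
\[
\frac{K\big(\sigma(t+x/K)-\sigma(t)\big)}{\sigma'(t)},\qquad
\frac{K^2\big(\sigma(t+x/K)-2\sigma(t)+\sigma(t-x/K)\big)}{\sigma''(t)}
\]
approximate $x$ and $x^2$ on $[-M,M]$ within $CM^3/K$, for $M\ge1$ and $K\ge CM$. The values in the iteration, and the product of the Lipschitz constants of its steps near these values, are at most $\epsilon^{-C}$. So a sufficiently large fixed power $K$ of $1/\epsilon$ gives total error $\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:sqrt}}

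\begin{proof}[Proof of the upper bound]
For each of the eleven examples, $(x)_+$ is approximated within $C/K$ by a bounded number of nodes and products, as in \cite{zlz}.
\begin{itemize}
\item For softplus, swish, ELU and ISRLU, use $\sigma(Kx)/K$.
\item The six bounded examples tend to distinct limits $\sigma_\pm$ at $\pm\infty$, at rate $O(1/|x|)$. For them use $x(\sigma(Kx)-\sigma_-)/(\sigma_+-\sigma_-)$.
\item For RePU, apply the previous formula to its $k$-th finite difference.
\end{itemize}
So we may compute with products and ReLU. By scaling, let $x\in[0,1]$.

Start from $(a,b):=(x,x)$ and apply steps of the form $(a,b)\mapsto(a\,t(a)^2,\ b\,t(a))$ with $t>0$. They preserve the relation $b=\sqrt{xa}$. Put $\delta_j:=2^{-2^j}$, and let $k\ge1$ be the least integer with $\delta_{k-1}\le\epsilon/2$.

First take one step for each $j=k,k-1,\dots,1$. In step $j$ let $t$ equal $\delta_{j-1}^{-1/2}$ for $a\le\delta_{j-1}/2$, equal $1$ for $a\ge\delta_{j-1}$, and be linear in between. Then $a\,t(a)^2$ maps $[0,1]$ into itself and $[\delta_j,1]$ into $[\delta_{j-1},1]$. On the middle piece the lower bound holds because this function is log-concave, with end values $1/2$ and $\delta_{j-1}$.

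Then take $k$ Newton steps with $t(a):=(3-a)/2$. Each replaces $1-a$ by $(1-a)^2(4-a)/4$, which lies in $[0,(1-a)^2]$.

If $x\ge\delta_k$, then $a\ge1/2$ after the first phase and $1-a\le\delta_k$ after the second, so $|b-\sqrt x|\le\delta_k$. If $x<\delta_k$, then $0\le b\le\sqrt x\le\delta_{k-1}$. There are $2k=O(\log\log(1/\epsilon))$ steps. Their values and the product of their Lipschitz constants are at most $C^k\prod_{j\le k}\delta_j^{-C}\le\epsilon^{-C'}$. We implement them as in Appendix \ref{sec:upper}.
\end{proof}

\begin{proof}[Proof of the lower bound]
For the transcendental examples this is Theorem \ref{thm:main}. Let $\sigma$ be an algebraic example, and consider a network with $n$ hidden nodes and error at most $\epsilon$ on $[1,2]$. Selecting a piece of $\sigma$ at each node, we find a function $F$ that agrees with the network on a set $S\subset[1,2]$ of measure at least $C^{-n}$. It lies in a field $\mathbb K$ obtained from $\R(x)$ by successively adjoining at most $n$ square roots of elements $1+au^2$.

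For $g\in\mathbb K$, let $\deg g$ be the degree of its divisor of poles. It is subadditive under sums, and $\deg x\le2^n$. A rational piece of $\sigma$ multiplies it by at most a constant. The ISRU piece preserves it, since $\sigma(g)^2=g^2/(1+ag^2)$. Hence $\deg F\le C^n$. So the irreducible real polynomial $\Psi$ with $\Psi(x,F)=0$ has degree at most $D:=C^n$ in each variable. Normalize its largest coefficient to have absolute value $1$.

The conjugates of $F$ arise by changing the signs of the square roots. By induction along the tower they are real for real $x$, because $1+au^2>0$ for real $u$. Thus $\Psi(x,\cdot)$ has only real roots for all but finitely many real $x$, including negative $x$.

Consider the polynomial $q(t):=\Psi(t^2,t)$, of degree at most $3D$. For $t\ge0$ with $t^2\in S$ we have $|q(t)|\le C^D\epsilon$. The Remez and Bernstein--Walsh inequalities give
\[
|q(\ii s)|\le C^{nD}\epsilon\qquad(1\le s\le2).
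\]
On the other hand, $|\ii s-\rho|\ge\max\{1,|\rho|\}$ for every real $\rho$. Write $\Psi=\sum_j\Psi_j(X)Y^j$ and factor $\Psi(-s^2,\cdot)$ over its real roots. This gives
\[
|q(\ii s)|=|\Psi(-s^2,\ii s)|\ge2^{-D}\max_j|\Psi_j(-s^2)|,
\]
which extends by continuity to all $s\in[1,2]$. Some $\Psi_j$ has a coefficient of absolute value $1$, so its supremum norm on $[-4,-1]$ is at least $C^{-D}$. Therefore $\epsilon\ge\exp(-CnD)$, that is, $n\ge c\log\log(1/\epsilon)$.
\end{proof}

\section{Proof of Theorem \ref{thm:app}}

\begin{proof}
Fixing input coordinates or restricting the domain adds no nodes. In (a) and (b), set all coordinates but one equal to $1$ to obtain $1/t$, $\sqrt{t^2+d-1}$ and $t/\sqrt{t^2+d-1}$ on $[1,2]$. In (c), restrict to $[-1,-1/2]$ to obtain $t/(1-t)$ and $t/\sqrt{1+at^2}$. All of these are algebraic and none is a polynomial, so Theorem \ref{thm:main} applies.

For (d), suppose a network $N$ approximates $\log x$ on $[1,2]$ within $\epsilon$. Then $\exp(N/2)$ approximates $\sqrt x$ there within $C\epsilon$ and has one more node. Apply Theorem \ref{thm:main} with the activation functions $\sigma$ and $\exp$.
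\end{proof}

\end{document}
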